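# Exactness of Credal Network Updating by Linear Programming: A Graphical Dichotomy for Positive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The A-LP algorithm updates a credal network by optimizing the local models of one variable at a time. We determine when this heuristic is exact. The graph, the queried variable, the observed variables and the variables allowed to be imprecise are fixed. The state spaces and the local credal sets vary, the latter being strictly positive, separately specified and given by linear constraints. A graphical obstruction, called a conflict, separates two behaviours. Without conflicts, A-LP reaches the exact posterior bounds from every initialization, after an expected polynomial number of linear programs. With a conflict, the error of a run can be arbitrarily close to one with nine states per variable, and updating with unbounded state spaces is NP-hard on that very graph. Thus, unless P = NP, A-LP is exact on every such structure that some polynomial-time algorithm can solve. The polynomial bound is for the lazy iteration rule: the greedy rule can take exponentially many iterations on Markov chains with at most three states per variable.

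*Keywords:* Credal Networks, Linear Programming, Local Search, Computational Complexity, Maximality, E-admissibility

## 1. Introduction

A credal network (Cozman, 2000) describes a family of Bayesian networks over a common graph by letting each conditional mass function range over a polytope. Updating asks for the extreme values of a posterior expectation over this family. The task is NP-hard on polytrees (de Campos and Cozman, 2005) and on trees with ternary variables (Mauá et al., 2013, 2014). It is polynomial for binary polytrees (Fagiuoli and Zaffalon, 1998), the naive credal classifier (Zaffalon, 2002), and queries on the last state of a hidden Markov model (Mauá et al., 2013). A fully polynomial approximation scheme exists when both the treewidth and the number of states are bounded (Mauá et al., 2012).

For general networks, Antonucci et al. (2015) proposed A-LP. This algorithm freezes the local models of all the variables but one, optimizes the remaining ones by linear programming, and repeats. It returns an inner approximation, which is exact when only one variable is imprecise.

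We ask *for which structures A-LP is exact, and whether another algorithm could efficiently solve more of them*. By a structure we mean a graph together with the roles of its variables, with no bound on the number of states. The answer depends on whether two imprecise variables are in *conflict*, a condition checked by graph search. For strictly positive, separately specified networks given by linear constraints, we prove the following.

- Without conflicts, A-LP is exact from every initialization, and its lazy rule needs an expected polynomial number of linear programs (Th. 1).
- On every structure with a conflict, A-LP can return almost one for a lower probability that is almost zero, and updating is NP-hard (Th. 2).
- Even without conflicts, the greedy rule can be exponentially slower than the lazy one (Th. 3). Antonucci et al. describe both rules and leave their comparison open.

The closest earlier work concerns influence diagrams. Lauritzen and Nilsson (2001) showed that updating one policy at a time solves the diagrams they call soluble. Koller and Milch (2003) characterized graphically when one decision relies on another, and Parmentier et al. (2019) related solubility to convexity. We borrow the idea of reliance from this line of work. For marginal queries, the optimality of stable points in Th. 1 is essentially the known result on soluble diagrams.

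That theory does not settle updating. If the evidence is absorbed into a utility, any two observed imprecise leaves rely on each other, so that even the naive credal classifier is excluded. The objective is also a ratio, so a single ordered pass over the variables need not suffice. On the negative side, particular problems with two decision makers have long been known to be NP-hard (Papadimitriou and Tsitsiklis, 1986), whereas a dichotomy requires hardness on every structure that fails the criterion.

Sect. 2 fixes the notation and Sect. 3 defines conflicts. Sect. 4 contains the dichotomy and the comparison of the two rules. Consequences for decision making are drawn in Sect. 5, and Sect. 6 concludes. All proofs are collected in Appendix A.

## 2. Credal networks and the A-LP algorithm

*Patterns and instances.* Let $\mathcal G$ be an acyclic directed graph over $X_0,\dots,X_n$, and let $\Pi_i$ be the set of parents of $X_i$. The queried variable is $X_0$. A *pattern* consists of $\mathcal G$, a set $\mathbf X_E\not\ni X_0$ of observed variables, and a set $\mathbf X_I$ of variables allowed to be imprecise. The two sets may overlap.

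An *instance* of the pattern supplies finite state spaces, an observation $\mathbf x_E$, and a nonempty polytope $K(X_i|\pi_i)$ of mass functions for each $i$ and each value $\pi_i$ of $\Pi_i$. The polytopes are given by rational linear constraints, and are singletons for $X_i\notin\mathbf X_I$. The instance is *positive* if all the mass functions in these polytopes are strictly positive.

A *specification* $\theta$ picks an element $\theta_i(\cdot|\pi_i)\in K(X_i|\pi_i)$ separately for every $i$ and $\pi_i$. It defines a Bayesian network $P_\theta$, and is *extreme* if only extreme points are picked. The strong extension is the convex hull of the $P_\theta$. Given a rational gamble $g$ on $X_0$, updating is the maximization of

$$\mu(\theta):=\sum_{x_0}g(x_0)\,P_\theta(x_0|\mathbf x_E).\tag{1}$$

The maximum is attained at an extreme specification. If $g$ is the indicator of $X_0\neq\bar x_0$, it equals $1-\underline P(\bar x_0|\mathbf x_E)$.

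*The algorithm.* A run of A-LP starts from an extreme specification. A *step* frees one variable $X_i$ and replaces $\theta_i$ by an extreme choice, possibly the current one, that maximizes $\mu$ with the other local models fixed. This costs one linear program, whose coefficients come from Bayesian network inferences. An extreme specification is *stable* if no step increases $\mu$. Arithmetic is assumed exact.

The *lazy* rule, used in Alg. 1 of Antonucci et al. (2015), draws the free variable uniformly from a list that initially contains all the variables. After an improvement, the list is reset to all the other variables. Otherwise the drawn variable is deleted from it. When the list is empty the specification is stable, and A-LP tries steps that preserve the value. The *greedy* rule instead performs, at each iteration, a step with the largest improvement.

## 3. Conflicts

*Active variables.* Let $A$ consist of $X_0$, the observed variables, and their ancestors. For $X_i\in A$, define its *context* and its *scope* as

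$$U_i:=\Pi_i\setminus\mathbf X_E,\qquad S_i:=(\Pi_i\cup\{X_i\})\setminus\mathbf X_E.$$

Let $\mathcal M$ be the undirected graph on $A\setminus\mathbf X_E$ in which two variables are adjacent when they share a scope. Let $V$ be the connected component of $X_0$. We call $X_i\in A$ *active* if $\emptyset\ne S_i\subseteq V$.

The variables outside $A$ sum out of Eq. (1). The inactive variables of $A$ contribute a factor that cancels. Hence $\mu=N/D$, where

$$N(\theta):=\sum_{\mathbf x_V}g(x_0)\prod_{i\text{ active}}\theta_i(x_i|\pi_i),\qquad D(\theta):=\sum_{\mathbf x_V}\prod_{i\text{ active}}\theta_i(x_i|\pi_i),\tag{2}$$

and the observed variables are set to $\mathbf x_E$. The active variables, with their observed parents clamped, form a Bayesian network in which $D$ is the probability of the evidence. In particular $D\le1$. As in the generalized Bayes rule (Walley, 1991), we work with

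$$\Phi_t(\theta):=N(\theta)-tD(\theta),$$

which has the sign of $\mu(\theta)-t$.

*The criterion.* For an active $X_i$, delete $U_i$ from $\mathcal M$. In the remaining graph, let $R_i^0$ be the component of $X_0$ and $R_i^1$ the component of $X_i$. The first is empty if $X_0\in U_i$, and the second is empty if $X_i$ is observed. Put $R_i:=R_i^0\cup R_i^1$.

**Definition 1.** *An active variable $X_i$ **relies on** another active variable $X_j$ if $S_j\cap R_i\ne\emptyset$. A **conflict** is a pair of active variables in $\mathbf X_I$ that rely on each other.*

Conflicts can be detected with at most two graph searches per variable. Longer cycles of reliance need no separate test.

**Lemma 1.** *In a pattern without conflicts, the active variables in $\mathbf X_I$ can be ordered so that none relies on a later one.*

*Examples.* If all the variables except $X_0$ are observed, there is no conflict, whatever the graph.

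For a multiply connected example with hidden variables, take a second-order Markov chain $H_1,\dots,H_m=X_0$ in which each $H_l$ has an observed child $O_l$. If only the transitions are imprecise, each relies only on later transitions, and there is no conflict. If some $O_l$ with $1<l<m$ is also imprecise, it is in conflict with $H_l$.

On trees the criterion has a simple form.

**Proposition 1.** *Suppose that every variable has at most one parent and belongs to $\mathbf X_I$. There is no conflict if and only if every element of $V\setminus\{X_0\}$ is an ancestor of $X_0$.*

This includes the naive credal classifier and filtering in hidden Markov models.

## 4. Exactness of A-LP

### 4.1. Patterns without conflicts

The meaning of reliance is given by a factorization.

**Lemma 2.** *In a positive instance, for each active $X_i$,*

$$\Phi_t(\theta)=\sum_{\pi}\alpha_i(\pi)\sum_{x_i}\theta_i(x_i|\pi)\,\beta_i(x_i,\pi),\tag{3}$$

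*where $\pi$ ranges over the values of $U_i$, and $x_i$ is fixed if $X_i$ is observed. The numbers $\alpha_i(\pi)$ are positive and do not depend on $\theta_i$, $g$ or $t$. The numbers $\beta_i(x_i,\pi)$ depend only on $g$, $t$ and the local models of the variables on which $X_i$ relies.*

The maximizers of Eq. (3) over $\theta_i$ are found separately for each $\pi$, and do not depend on $\alpha_i$. For a fixed $t$, one can therefore maximize $\Phi_t$ by treating the variables once, in the order of Lemma 1.

A-LP does not follow that order, and each improvement changes the relevant value of $t$. Earlier choices may then cease to be optimal. The next lemma shows that enough progress survives. Call a sequence of steps a *pass* if the freed variables contain the order of Lemma 1 as a subsequence.

**Lemma 3.** *Consider a positive instance of a pattern without conflicts, and a pass starting at value $t_0$. Among the extreme maximizers of $\Phi_{t_0}$, let $\theta^*$ have the largest $D$. The value at the end of the pass is at least $\mu(\theta^*)$.*

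Moving from $t_0$ to $\mu(\theta^*)$ is one iteration of the method of Dinkelbach (1967), applied to the whole network. Every pass does at least as well, whatever other steps are interleaved. The analysis of that method by Radzik (1992) can then be used.

Let $k$ be the number of active variables in $\mathbf X_I$. Let $L$ be an integer such that $|g|\le2^L$ and, for each extreme $\theta$, the numbers $N(\theta)$ and $D(\theta)$ have a common denominator at most $2^L$. The product of the denominators in $\theta$ and $g$ is a common denominator, and vertices of rational polytopes have polynomial size. So $L$ can be taken polynomial in the input size.

**Theorem 1.** *In a positive instance of a pattern without conflicts, every stable specification is optimal. From any initialization, A-LP with the lazy rule reaches the optimum after an expected number of at most $(2L+1)k(n+1)$ linear programs. Without evidence, the bound is $k(n+1)$.*

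No restriction on the treewidth is needed here, although it governs the cost of the Bayesian inferences.

*Zero probabilities.* Positivity cannot be dropped from the first claim. Let $X_0$ be a uniform binary root with two observed children. Let each likelihood range over $[0,1]$ given $X_0=1$, and equal $1/2$ given $X_0=0$. Setting both imprecise likelihoods to zero is stable for the maximization of $P(X_0=1|\mathbf x_E)$, but is not optimal.

### 4.2. Patterns with a conflict

A single conflict, wherever it lies in the graph, lets the network represent a suitably scaled copy of any bilinear problem.

**Lemma 4.** *Fix a pattern with a conflict. Given integers $r,s\ge1$ and a rational $t\in(0,1)$, put*

$$\nu:=\frac{t}{2(r+1)(s+1)},\qquad c:=\frac{\nu^{n+1}}{r+2},\qquad\zeta:=\frac{t\,c\,\nu^{n+1}}{r+1}.$$

*For $u\in[0,1]^r$ and $v\in[0,1]^s$, with $u_0:=v_0:=1$, let*

$$B(u,v):=\sum_{i=0}^r\sum_{j=0}^s w_{ij}u_iv_j,$$

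*where the $w_{ij}$ are rational, $-\zeta\le w_{11}\le1-c$, and $|w_{ij}|\le\zeta$ otherwise. One can build in polynomial time an instance, not necessarily positive, and a state $\bar x_0$ such that:*

- *every variable has at most $2(r+1)(s+1)+1$ states;*
- *all but two variables are precise, and the specifications of those two are affine images of $u$ and of $v$, respectively;*
- *$D>0$ and, for $g$ the indicator of $X_0\ne\bar x_0$,*

$$\Phi_t=(1-t)(1+t)^{-|V|}\,B(u,v).\tag{4}$$

Different choices of $B$ give the negative half of the dichotomy.

**Theorem 2.** *Fix a pattern with a conflict, and let $0<\varepsilon<1/2$.*

*(i) There is a positive instance with at most nine states per variable in which $\underline P(\bar x_0|\mathbf x_E)\le\varepsilon$, while a run of A-LP from a suitable initialization returns at least $1-\varepsilon$ for this lower probability.*

*(ii) With more states, the same holds for all but a fraction $\varepsilon$ of the initializations.*

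*(iii) On the positive instances of the pattern, deciding whether $\underline P(\bar x_0|\mathbf x_E)<1/2$ is NP-hard. Unless P = NP, this lower probability has no fully polynomial additive approximation scheme.*

Claims (i) and (ii) allow for the value-preserving steps with which A-LP tries to leave saddle points.

**Corollary 1.** *For a fixed pattern, and for lower posterior probabilities in its positive instances, the following are equivalent:*

*(a) there is no conflict;*

*(b) A-LP is exact from every initialization;*

*(c) the error of A-LP is bounded by a constant smaller than one, uniformly over instances and initializations.*

*If P ≠ NP, they are also equivalent to:*

*(d) some polynomial-time algorithm is exact.*

### 4.3. Greedy and lazy iteration

The largest-improvement rule is exponential for the simplex method (Jeroslow, 1973) and for policy iteration with single switches (Disser and Mosis, 2023). A step of A-LP is more powerful than a pivot, as it optimizes a whole conditional table. Nevertheless, Jeroslow's idea of postponing a move by making its gain very small can be realized in a Markov chain.

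**Theorem 3.** *For every $d\ge1$ there is a positive credal Markov chain with $2d+1$ variables, at most three states per variable, and parameters of $O(d^2)$ bits, with the following property. For a marginal query on its last variable, the greedy rule takes at least $2^{d+1}$ iterations from at least one sixteenth of the initializations. From every initialization, the lazy rule reaches the optimum after an expected number of at most $(2d+1)^2$ linear programs.*

## 5. Decision making without conflicts

*Maximality.* A state $x_0''$ dominates $x_0'$ when the lower posterior expectation of the difference of their indicators is positive. This difference is a gamble on $X_0$. By Th. 1, A-LP finds exactly the maximal states in positive instances without conflicts.

*E-admissibility.* A state is E-admissible if it is most probable a posteriori under some element of the strong extension. This is not a condition on extreme points alone, so mixtures of Bayesian networks must in principle be considered. The program used by Antonucci et al. (2015, Sect. 5.3) ranges over single specifications. The next result justifies this when there are no conflicts. Its proof adapts the argument of Kuhn (1953) relating mixed and behavioural strategies.

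**Proposition 2.** *In a positive instance of a pattern without conflicts, every posterior mass function of $X_0$ induced by the strong extension is induced by a single specification. On such instances of bounded treewidth, E-admissibility can be decided in polynomial time.*

The algorithm behind the second claim is the ellipsoid method. We do not claim exactness for the slack-variable variant of A-LP.

## 6. Conclusions and outlooks

For positive networks with unrestricted state spaces, one graphical condition determines both the accuracy of A-LP and the complexity of updating. On a given pattern, the supremum of the error of A-LP is either zero or one, and it is one only where updating is NP-hard. A test for conflicts can thus be run before the algorithm, to certify its output and make restarts unnecessary.

The classification concerns worst cases, and restricting the state spaces can change it. Binary polytrees, for instance, may have conflicts and yet are tractable. The hardness proof also uses the constraint-based representation, since its credal sets may have exponentially many extreme points. Classifications for prescribed numbers of states, or for credal sets listed by their extreme points, are natural next steps.

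## Appendix A. Proofs

**Proof of Lemma 1.** Suppose that reliance has a cycle among the active variables in $\mathbf X_I$. Let $X_i$ rely on its successor $X_j$ in the cycle. As there is no conflict, $S_i\cap R_j=\emptyset$.

The set $R_j^0$ is either empty, or connected and containing $X_0$. It avoids $U_i$, so $R_j^0\subseteq R_i^0$. Going around the cycle, all these sets coincide. Their common value meets no scope of the cycle, because $S_i\cap R_j^0=\emptyset$ for each consecutive pair.

Hence $S_j$ meets $R_i^1$ for each consecutive pair. In particular, all the variables of the cycle are unobserved. Since $X_j\in R_j^1$, we have $X_j\notin U_i$. Since $S_j$ is a clique meeting $R_i^1$, it follows that $X_j\in R_i^1$. Finally, $R_j^1$ is connected and avoids $S_i$, so $R_j^1\subseteq R_i^1\setminus\{X_i\}$. These strict inclusions cannot hold around a cycle. $\square$

**Proof of Prop. 1.** Here $V$ induces a subtree of $\mathcal G$. Suppose that $Z\in V\setminus\{X_0\}$ is not an ancestor of $X_0$. The path from $Z$ to $X_0$ then passes through the parent $Y$ of $Z$. As $Z\in A$, it has an active child $Z'$, whose context is $\{Z\}$. Now $Z$ relies on $Z'$ through the vertex $Z$, and $Z'$ relies on $Z$ through the vertex $Y$. This is a conflict.

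Otherwise $V$ is a directed path $H_1\to\dots\to H_m=X_0$, and the other active variables are observed children of the $H_l$. The set $R$ is $\{H_l,\dots,H_m\}$ for $H_l$, and $\{H_{l+1},\dots,H_m\}$ for its observed children. Give rank $l$ to $H_l$ and rank $l+\frac12$ to those children. Each variable relies only on variables of higher rank. $\square$

**Proof of Lemma 2.** Fix a value $\pi$ of $U_i$ and let $T:=V\setminus(U_i\cup R_i)$. No edge joins $T$ and $R_i$. Thus an active scope lies in $R_i\cup U_i$ if it meets $R_i$, and in $T\cup U_i$ otherwise. Moreover $S_i\cup\{X_0\}\subseteq R_i\cup U_i$. Eq. (3) therefore holds with

$$\alpha_i(\pi):=\sum_{\mathbf x_T}\ \prod_{j\ne i:\,S_j\cap R_i=\emptyset}\theta_j(x_j|\pi_j),$$

$$\beta_i(x_i,\pi):=\sum_{\mathbf x_{R_i\setminus\{X_i\}}}(g(x_0)-t)\prod_{j\ne i:\,S_j\cap R_i\ne\emptyset}\theta_j(x_j|\pi_j),$$

where $j$ ranges over the active variables. The stated properties can be read from these formulas. $\square$

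**Proof of Lemma 3.** Label the active variables in $\mathbf X_I$ by $1,\dots,k$ in the order of Lemma 1. We first show that, for every extreme $\varphi$ and $t_0\le t\le t'$,

$$\Phi_t(\varphi)\ge\Phi_t(\theta^*)\ \Longrightarrow\ \Phi_{t'}(\varphi)\ge\Phi_{t'}(\theta^*).\tag{A.1}$$

It is enough to derive $D(\varphi)\le D(\theta^*)$ from the premise. If $t=t_0$, then $\varphi$ maximizes $\Phi_{t_0}$, and this follows from the choice of $\theta^*$. If $t>t_0$, it follows from

$$0\ge\Phi_{t_0}(\varphi)-\Phi_{t_0}(\theta^*)\ge(t-t_0)\,[D(\varphi)-D(\theta^*)].$$

Let $\theta^0,\dots,\theta^T$ be the specifications visited by the pass. Their values $t_l:=\mu(\theta^l)$ are nondecreasing. Let $j(l)$ be the largest $j$ such that $1,\dots,j$ is a subsequence of the first $l$ freed variables. Let $\varphi^l$ agree with $\theta^l$ on $1,\dots,j(l)$ and with $\theta^*$ elsewhere. We prove by induction that

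$$\Phi_{t_l}(\varphi^l)\ge\Phi_{t_l}(\theta^*).\tag{A.2}$$

Equality holds for $l=0$. Assume Eq. (A.2) for $l$, and write $t:=t_{l+1}$. By Eq. (A.1), $\Phi_t(\varphi^l)\ge\Phi_t(\theta^*)$. If $\varphi^{l+1}=\varphi^l$, we are done.

Otherwise the step frees some $i\le j(l+1)$, and $\varphi^{l+1}$ differs from $\varphi^l$ only at $i$. With the other local models as in $\theta^{l+1}$, every choice for $i$ has $\mu\le t$, and $\theta_i^{l+1}$ has $\mu=t$. So $\theta_i^{l+1}$ maximizes $\Phi_t$ against those models. But $\varphi^{l+1}$ and $\theta^{l+1}$ agree on $1,\dots,i-1$, and hence have the same $\beta_i$. By Lemma 2, $\theta_i^{l+1}$ also maximizes $\Phi_t$ against the other models of $\varphi^{l+1}$. Thus $\Phi_t(\varphi^{l+1})\ge\Phi_t(\varphi^l)$, which completes the induction.

At the end $j(T)=k$, so the left-hand side of Eq. (A.2) is $\Phi_{t_T}(\theta^T)=0$. Therefore $\mu(\theta^*)\le t_T$. $\square$

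**Proof of Th. 1.** A stable specification of value $t_0$ admits a pass that changes nothing. Lemma 3 gives $\mu(\theta^*)\le t_0$. Hence $\max\Phi_{t_0}\le0$, and $t_0$ is optimal.

Now consider consecutive passes. Let $t_l$ be the value after $l$ of them, and let $\theta^{*l}$ be the corresponding specification of Lemma 3. Put $h_l:=\Phi_{t_l}(\theta^{*l})\ge0$ and $D_l:=D(\theta^{*l})$. The value $t_l$ is optimal exactly when $h_l=0$. Lemma 3 gives $t_{l+1}\ge t_l+h_l/D_l$, so

$$h_l\ge\Phi_{t_l}(\theta^{*(l+1)})=h_{l+1}+(t_{l+1}-t_l)D_{l+1}\ge h_{l+1}+h_l\frac{D_{l+1}}{D_l}.$$

If $h_l>0$, then $h_{l+1}/h_l+D_{l+1}/D_l\le1$, and thus $h_{l+1}D_{l+1}\le h_lD_l/4$.

Initially $h_0D_0\le2^{L+1}$. Writing $t_l=N(\theta)/D(\theta)$ with $\theta$ extreme, we have

$$h_l=\frac{N(\theta^{*l})D(\theta)-N(\theta)D(\theta^{*l})}{D(\theta)}.$$

So $h_l>0$ implies $h_l\ge2^{-2L}$ and $h_lD_l\ge2^{-3L}$, which forces $l\le2L$. Hence $2L+1$ passes suffice. Without evidence $D\equiv1$, so $\theta^{*0}$ is optimal and one pass suffices.

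It remains to bound the cost of a pass under the lazy rule. Consider the next variable required by the order. If it is off the list, its local models are already optimal given the others, and we may insert at no cost a step that changes nothing. While it is on the list, each draw selects it with probability at least $1/(n+1)$. The expected cost of a pass, conditionally on the past, is thus at most $k(n+1)$. $\square$

**Proof of Lemma 4.** Let $X_a$ and $X_b$ be in conflict. In this proof, $i$ and $j$ denote row and column indices of $B$.

*Paths.* There is a path $\rho$ in $\mathcal M$ that avoids $U_b$, starts at $X_0$ or $X_b$, and meets $S_a$ exactly in its last vertex. Choose it to start at $X_0$ if possible. If this is impossible, $\rho$ does not contain $X_0$. In the same way, choose a path $\gamma$ that avoids $U_a$, starts at $X_0$ or $X_a$, and meets $S_b$ exactly in its last vertex. The two paths may intersect, and may consist of one vertex.

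After exchanging $a$ and $b$ if necessary, one of the following cases holds. For each we define a connected subgraph $\sigma$ of $\mathcal M$ containing $X_0$.

- **A.** Neither path contains $X_0$. Let $\sigma$ be the whole component $V$.
- **B.** $\rho$ starts at $X_0$ and $\gamma$ starts at $X_a$, possibly with $X_a=X_0$. Let $\sigma:=\rho$.
- **C.** Both paths start at $X_0$, and $X_0\notin\{X_a,X_b\}$. Let $\sigma:=\{X_0\}$.

In case C we have $X_0\notin S_a\cup S_b$, so neither path ends at $X_0$. In case B, $\gamma$ does not end at $X_0$ either. Indeed, if $X_0\in\gamma$, then $X_0=X_a\ne X_b$, and $X_0\notin U_b$ because $X_0\in\rho$.

*States.* A *regular* state of $Z\in V$ is a tuple containing a row $i\in\{0,\dots,r\}$ if $Z\in\rho$, a column $j\in\{0,\dots,s\}$ if $Z\in\gamma$, and a switch, *on* or *off*, if $Z\in\sigma$. There is one exception: $X_0$ has a single off state $\bar x_0$, which carries no row or column. The *default* state is the one whose entries are row 1, column 1 and on, as far as these are present. An observed active variable has one regular state, which is its observed value. Every active variable also has a failure state $\bot$. Inactive variables are binary and uniform.

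*Auxiliary factors.* We define factors on regular states, and assign each to a variable whose scope contains its arguments.

For each edge of $\rho$, $\gamma$ or $\sigma$, take the indicator that its endpoints agree on the row, column or switch, respectively, whenever both carry that entry. Give also each $Z\in V$ a unary factor, equal to $1$ at its default state and to $\nu$ elsewhere.

The variable $X_0$ can occur in a path only as its first vertex. So the configurations satisfying all the indicators are one on configuration and one off configuration for each $(i,j)$. Let $d_{ij}$ and $d'_{ij}$ be the respective products of unary factors. The only exception is $\rho=\{X_0\}$, in case B, where the off configurations are indexed by $j$ alone. We then let $d'_{ij}$ be the product for configuration $j$ divided by $r+1$. With $y_{ij}:=t\,c\,d'_{ij}$, in all cases

$$d_{11}=1,\qquad d_{ij}\ge\nu^{n+1},\qquad\zeta\le y_{ij}\le c.\tag{A.3}$$

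*Main factors.* Add the factors in the following table. The column "on" applies when all the switches in the scope of the variable are on.

| Case | Variable | On | Otherwise |
|---|---|---|---|
| A | $X_a$ | $(y_{ij}+u_iw_{ij})/d_{ij}$ if $i\ge1$; $1$ if $i=0$ | $(1-t)c$ |
| A | $X_b$ | $v_j$ if $i\ge1$; $\big[y_{0j}+v_jw_{0j}+(1-v_j)\sum_{l\ge1}y_{lj}\big]/d_{0j}$ if $i=0$ | $1$ |
| B | $X_a$ | $(y_{ij}+u_iw_{ij})/d_{ij}$ | $(1-t)c$ |
| B | $X_b$ | $v_j$ | $v_j$ |
| C | $X_a$ | $u_i$ | $u_i$ |
| C | $X_b$ | $v_j$ | $v_j$ |
| C | $X_0$ | $(y_{ij}+w_{ij})/d_{ij}$ | $(1-t)c$ |

The factor of $X_a$ reads $i$ at the last vertex of $\rho$, and that of $X_b$ reads $j$ at the last vertex of $\gamma$. Any other index is read from the variable itself, which carries it by the definition of the cases. By Eq. (A.3) and the bounds on $w_{ij}$, all the factors lie in $[0,1]$.

Let $W_{\rm on}$ and $W_{\rm off}$ be the sums of the product of all factors over the on and off configurations. The table gives

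$$W_{\rm on}=B+Y,\qquad W_{\rm off}=\frac{1-t}{t}\,Y,\tag{A.4}$$

where $Y$ is $\sum y_{ij}$, $\sum y_{ij}v_j$ or $\sum y_{ij}u_iv_j$ in cases A, B and C, respectively. Note that $Y\ge y_{00}>0$.

*Local models.* Let $f$ be the product of the factors assigned to an active variable. In a regular context, give each regular state probability $f/(1+t)$ if the variable is unobserved, and $f$ if it is observed. Give the remainder to $\bot$. This is possible because, for an unobserved variable, the sum of $f$ is at most $1+2(r+1)(s+1)\nu=1+t$. In a context containing $\bot$, the variable takes the value $\bot$. For parent values contradicting $\mathbf x_E$, use the uniform mass function. Finally, if $X_0$ has no observed descendant, move a fraction $1-t$ of its mass on $\bot$ to $\bar x_0$, in every context.

We check that these models are separately specified. The variables in $U_a$ carry no column, and only the last vertex of $\rho$ can carry a row there. In cases A and B, $u$ appears only when all the switches in $U_a$ are on, and in case C there are no such switches. Hence each $u_i$ with $i\ge1$ affects at most one context. The same holds for $v_j$, since $U_b$ carries no switch in cases B and C.

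Within a context, distinct coordinates affect disjoint sets of regular states before the final transfer of mass, and that transfer is an invertible linear map. Each local credal set is therefore a parallelotope, whose constraints can be computed by linear algebra. For a fixed pattern, all the tables have polynomial size.

*The value.* A failure propagates along directed paths. Every variable in $V$ has such a path to an observed variable or to $X_0$. If $X_0$ has an observed descendant, every failure thus contradicts the evidence. Otherwise $X_0$ has no active child, and any failure compatible with the evidence ends in $\bar x_0$ with probability $1-t$ and in $\bot$ with probability $t$. Its expected value of $g-t$ is zero.

Failures therefore contribute nothing, and

$$\Phi_t=(1+t)^{-|V|}\,[(1-t)W_{\rm on}-tW_{\rm off}].$$

Eq. (A.4) now yields Eq. (4). Also $D>0$, as $W_{\rm off}>0$. $\square$

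**Proof of Th. 2.** An instance from Lemma 4 is made positive by mixing every local mass function with the uniform one, the latter with weight $\eta>0$. By a coupling, the distribution of the active network changes by at most $(n+1)\eta$ in total variation. So $N$, $D$ and $\Phi_t$ change by at most this amount, uniformly in $(u,v)$.

(i) Take $r=s=1$ and $B=(1-c)u_1v_1-\zeta u_1-\zeta v_1$. Recall that $\mu=t+\Phi_t/D$ with $0<D\le1$. As $B(1,1)\ge1-3c\ge1-t$,

$$\mu(0,0)=t,\qquad\mu(1,0)<t,\qquad\mu(0,1)<t,\qquad\mu(1,1)\ge\frac{(1-t)^2}{(1+t)^{n+1}}.$$

Choose $t<\varepsilon$ so that the last bound exceeds $1-\varepsilon$. For small $\eta$, the positive instance satisfies

$$\max\{\mu(1,0),\mu(0,1)\}<\mu(0,0)<\varepsilon,\qquad\mu(1,1)>1-\varepsilon.$$

No step leaves $(0,0)$. Since $P_\theta(\bar x_0|\mathbf x_E)=1-\mu(\theta)$, the claim follows.

(ii) In this positive instance, split the state $\bot$ of $X_a$ into $m$ copies, which its children treat alike. Spread the mass of $\bot$ evenly over the copies, except at the endpoint $u_1=0$ of the imprecise credal set. Replace that endpoint by $m$ points, the $l$-th of which puts half of the mass on copy $l$ and spreads the other half evenly. The convex hull of these points and the endpoint $u_1=1$ has $m+1$ extreme points. Do the same for $X_b$.

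The value $\mu$ still depends only on $(u_1,v_1)$. Of the $(m+1)^2$ extreme specifications, $m^2$ correspond to $(0,0)$, and no step leaves this set. It suffices to take $m$ large.

(iii) We reduce from unweighted maximum cut (Garey et al., 1976). Take a graph with vertices $1,\dots,s$, edges $\{p_i,q_i\}$ for $i=1,\dots,r$, and an integer threshold $1\le\kappa\le r$. Let $t=1/2$ and

$$B(u,v):=\frac{\zeta}{r+2}\Big[\sum_{i=1}^r(2u_i-1)(v_{p_i}-v_{q_i})-\kappa+\frac12\Big].$$

All the coefficients are at most $\zeta$ in absolute value. The maximum is attained at binary $u$ and $v$. For binary $v$, maximizing the sum over $u$ gives the size of the cut defined by $v$.

Put $\Delta:=\zeta\,(2/3)^{|V|}/(4(r+2))$. By Eq. (4), $\max\Phi_{1/2}\ge\Delta$ if there is a cut of size at least $\kappa$, and $\max\Phi_{1/2}\le-\Delta$ otherwise. Take $\eta:=\Delta/(2(n+1))$. Since $D\le1$, in the positive instance $\underline P(\bar x_0|\mathbf x_E)$ is at most $(1-\Delta)/2$ in the first case and at least $(1+\Delta)/2$ in the second. For a fixed pattern $1/\Delta$ is polynomial in $r$ and $s$, and both claims follow. $\square$

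**Proof of Cor. 1.** Th. 1 gives (a)⇒(b), which implies (c), and Th. 2(i) gives (c)⇒(a). Under (a), performing $2L+1$ ordered passes is a deterministic exact algorithm. It takes polynomial time, because Bayesian inference on a fixed graph does. If P ≠ NP, Th. 2(iii) gives (d)⇒(a). $\square$

**Proof of Th. 3.** The chain is $Z_0\to Y_1\to Z_1\to\dots\to Y_d\to Z_d$, and $P(Z_d=1)$ is maximized. The bound for the lazy rule follows from Prop. 1 and Th. 1.

*The chain.* Each $Z_l$ is binary and each $Y_l$ has states $+,-,*$. With $\tau_l\in[-1,1]$, set

$$P(Z_0=1)=\tfrac12+\tfrac{\tau_0}{10},\qquad P(Z_l=1|\pm)=\tfrac12\pm\tfrac1{10},\qquad P(Z_l=1|*)=\tfrac12+\tfrac{\tau_l}{10}.$$

Describe a mass function of $Y_l$ by $(\delta,y):=(P(+)-P(-),P(*))$. For a parameter $0<\epsilon_l\le1/50$, let $K(Y_l|Z_{l-1}=1)$ have the four extreme points $(\pm\frac25,\frac25)$ and $(\pm\frac15,\epsilon_l)$. Let $K(Y_l|Z_{l-1}=0)$ have the two extreme points $(\pm\frac12,\epsilon_l)$. The instance is positive.

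Put $q_l:=10\,[P(Z_l=1)-\frac12]\in[-1,1]$. Put also $c_z:=\delta_z+\tau_ly_z$, where $(\delta_z,y_z)$ is the choice for $Z_{l-1}=z$. Then $q_0=\tau_0$ and, with $\lambda:=P(Z_{l-1}=1)\in[0.4,0.6]$,

$$q_l=\lambda c_1+(1-\lambda)c_0=\frac{c_1+c_0}{2}+\frac{c_1-c_0}{10}\,q_{l-1}.\tag{A.5}$$

Call the variables up to $Z_{l-1}$ the *prefix*. By induction, $q_l$ has a unique maximizer $\theta_l^+$ and a unique minimizer $\theta_l^-$ on the variables up to $Z_l$. For $l\ge1$ they have $\tau_l=\pm1$, $c_1=\pm\frac45$ and $c_0=\pm(\frac12+\epsilon_l)$, and both have prefix $\theta_{l-1}^+$. Negating $\tau_l$, $\delta_0$ and $\delta_1$ negates $q_l$ and exchanges the two.

*The recursion.* Suppose first that $\epsilon_l=50^{-l}$. We claim that greedy maximization of $q_l$ leads from $\theta_l^-$ to $\theta_l^+$ in $T_l:=2^{l+2}-3$ iterations, each gaining at least $g_l:=2\cdot50^{-l}$. By symmetry, the same then holds for minimization from $\theta_l^+$. The claim is clear for $l=0$. For $l\ge1$ the run has five phases.

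1. Freeing $Y_l$ gains at least $1-\epsilon_l$. Freeing $Z_l$ gains at most $0.8$, and freeing a prefix variable at most $0.06$. So $Y_l$ is freed, giving $c_1=\frac15-\epsilon_l$ and $c_0=\frac12-\epsilon_l$.
2. Now $Y_l$ is optimal for every prefix, and $Z_l$ offers the gain $2\epsilon_l=0.02\,g_{l-1}$. The slope in Eq. (A.5) is $-0.03$. So the prefix moves first, going from $\theta_{l-1}^+$ to $\theta_{l-1}^-$ in $T_{l-1}$ iterations with gains at least $0.03\,g_{l-1}$.
3. Only $Z_l$ can improve. It sets $\tau_l=1$, gains $g_l$, and leaves the slope unchanged.
4. Only $Y_l$ can improve. It sets $c_1=\frac45$ and gains $\lambda(\frac35-\epsilon_l)>g_l$.
5. Both $Y_l$ and $Z_l$ are now optimal for every prefix, and the slope is at least $0.028$. The prefix returns to $\theta_{l-1}^+$ in $T_{l-1}$ iterations with gains at least $0.028\,g_{l-1}>g_l$.

The total is $2T_{l-1}+3=T_l$, as claimed.

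*Other initializations.* Keep $\epsilon_l=50^{-l}$ for $l<d$. By Eq. (A.5), the values of $q_{d-1}$ at extreme specifications are multiples of $1/Q$, where $Q:=\prod_{l=1}^{d-1}(10\cdot50^l)$. Set $\epsilon_d:=1/(100Q)$, which has $O(d^2)$ bits.

Initialize $Y_d$ and $Z_d$ as in $\theta_d^-$, which is one of their sixteen extreme choices, and the prefix arbitrarily. Phase 1 is unchanged. In phase 2 every positive gain of the prefix is at least $0.03/Q>2\epsilon_d$, so the phase lasts until the prefix is stable for the minimization of $q_{d-1}$. By Th. 1 the prefix is then $\theta_{d-1}^-$. Phases 3 to 5 follow, for a total of at least $3+T_{d-1}=2^{d+1}$ iterations. $\square$

**Proof of Prop. 2.** Let $z(\theta)$ be the vector of the values $N(\theta)$ as $g$ ranges over the indicators of the states of $X_0$. Let $\mathcal Z$ be the set of these vectors. Label the variables as in the proof of Lemma 3.

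Consider $\lambda z(\theta)+(1-\lambda)z(\theta')$, where $\theta$ and $\theta'$ agree on $1,\dots,i-1$. They have the same $\beta_i$ in Eq. (3), and their coefficients $\alpha_i$ and $\alpha_i'$ do not depend on $g$. Replace both $\theta_i(\cdot|\pi)$ and $\theta_i'(\cdot|\pi)$ by

$$\frac{\lambda\alpha_i(\pi)\,\theta_i(\cdot|\pi)+(1-\lambda)\alpha_i'(\pi)\,\theta_i'(\cdot|\pi)}{\lambda\alpha_i(\pi)+(1-\lambda)\alpha_i'(\pi)}\in K(X_i|\pi).$$

This preserves the combination of the two vectors. After doing so for $i=1,\dots,k$, the specifications agree on all the active variables. Hence $\mathcal Z$ is convex. Any posterior induced by the strong extension is proportional to a convex combination of elements of $\mathcal Z$, which proves the first claim.

By multilinearity, $\mathcal Z$ is a polytope whose vertices come from extreme specifications, and so have polynomial size. Linear optimization over $\mathcal Z$ is the maximization of $\Phi_0$ for a given $g$. It is achieved by maximizing the inner sums of Eq. (3) for $i=1,\dots,k$ in turn: by Lemma 2, inserting these choices one at a time into an optimal specification never lowers its value. With bounded treewidth this takes polynomial time.

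A state $x_0$ is E-admissible exactly when $\mathcal Z$ meets the polyhedron $\{z:z(x_0)\ge z(x_0')\text{ for all }x_0'\}$. For rational polyhedra with a known polynomial bound on the size of their vertices or facets, linear optimization and separation are polynomial-time equivalent (Grötschel et al., 1988, Ch. 6). We thus obtain separation for $\mathcal Z$, hence for the intersection, and can test in polynomial time whether the intersection is empty. $\square$
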